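# Learning discrete categorial grammars from structures in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besombes and Marion proved that discrete categorial grammars are identifiable from positive structured examples in quadratic time. We give a deterministic algorithm which runs in linear time, however many arguments the types have. It is consistent, it never overgeneralizes, and it succeeds on the same characteristic samples. For every target grammar, it converges on a sample as small as any learner can have. The result extends to a larger class of grammars, which generates every context-free language without the empty word. We also show that all the hypotheses of the original algorithm can be maintained incrementally in total time $O(n\log n)$, and that computing them is as hard as congruence closure.

**Mathematics Subject Classification.** 68Q32, 68Q25, 68Q45, 03B47.

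**Keywords and phrases.** Classical categorial grammar, identification in the limit, positive examples, linear time, congruence closure.

## 1. Introduction

Kanazawa [11] showed that categorial grammars with at most $k$ types per word are learnable from functor-argument structures. Besombes and Marion [3] replaced the bound $k$ by a reversibility condition. They proved that the resulting *discrete* grammars are identifiable in time quadratic in the size $n$ of the examples. Their algorithm merges types until the grammar is discrete, in the tradition of Angluin [2] and Sakakibara [15]. For zero-reversible word languages, Angluin's algorithm is almost linear, and Mäkinen [12] gave a linear time method. For trees, Fernau [8] obtained polynomial time for a large family of classes, defined by distinguishing functions. We know of no earlier bound $O(n)$, or $O(n\log n)$, for discrete grammars.

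We prove that discrete grammars are identifiable in worst-case time $O(n)$, which is optimal (Theorem 6.6). Pitt [14] observed that a learner can be made artificially fast by postponing its work. Ours does not do so. Its hypothesis always generates all the examples, and it is correct on every sample which contains a characteristic sample in the sense of [3]. Moreover, for each target, no learner has a characteristic sample with fewer examples or of smaller total size (Proposition 6.8).

The theorem holds for every distinguishing function. One simple function gives a class which contains the discrete grammars, up to equivalence, and generates all context-free languages without the empty word (Theorem 4.1). Discrete grammars themselves miss only words of length $O(\log m)$ over $m$ letters, and this order is exact.

Before convergence, our algorithm may generalize less than that of [3]. We show that the hypotheses of [3] can be maintained in total time $O(n\log n)$ (Theorem 5.2). Computing them in time $o(n\log n)$ would improve the bound of Downey, Sethi and Tarjan [7] for congruence closure (Proposition 5.3).

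Several ideas come from earlier work. Linking the phrases which share a context is the substitution graph of Clark and Eyraud [5]. Representing a state by its least phrase is classical, see Oncina and García [13]. Trees are numbered by a variant of the isomorphism test in [1]. The count "entries minus types" is the analogue of the rank of a folded graph in Stallings [16].

## 2. Categorial grammars and FA-structures

### 2.1. Structures

Let $\Sigma$ be a finite set of letters. A *structure* is a binary tree whose leaves are letters and whose inner nodes are labeled by a slash, $/$ or $\backslash$. In both $/(f,g)$ and $\backslash(g,f)$, the *functor son* is $f$ and the *argument son* is $g$. An *argument node* is a node which is an argument son. The size $|t|$ is the number of leaves of $t$, so $t$ has $2|t|-1$ nodes. We write $\#X$ for the cardinality of a set $X$.

A *frame* $\varphi=(\alpha;d_1\dots d_k)$ is a letter followed by $k\ge0$ slashes. Given structures $t_1,\dots,t_k$, put $g_0=\alpha$, and let $g_i$ be $/(g_{i-1},t_i)$ or $\backslash(t_i,g_{i-1})$ according to $d_i$. We write $\varphi(t_1,\dots,t_k)$ for $g_k$. By following the functor sons from the root, we see that each structure has exactly one such expression. When all the slashes are $/$, we write $\alpha(t_1,\dots,t_k)$.

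A *context* $c$ is a structure with one hole $\diamond$, placed at the root or at an argument node. It is *proper* if $c\ne\diamond$. Filling the hole with $t$ gives $c[t]$. The hole does not count in the size of $c$.

### 2.2. Flat grammars

There is a set $Var$ of primitive types and a special type $s\notin Var$. Take a frame $\varphi=(\alpha;d_1\dots d_k)$, types $x_1,\dots,x_k\in Var$ and $x\in Var\cup\{s\}$. Put $A_k=x$, and let $A_{i-1}$ be $A_i/x_i$ or $x_i\backslash A_i$ according to $d_i$. We write the lexical entry $\alpha\mapsto A_0$ as
$$\varphi(x_1,\dots,x_k)\to x .$$
The $x_i$ are its *arguments* and $x$ is its *result*. A *flat grammar*, or simply a grammar, is a finite set of such entries.

The structure $\varphi(t_1,\dots,t_k)$ has type $x$ in $G$ if there is an entry $\varphi(x_1,\dots,x_k)\to x$ such that each $t_i$ has type $x_i$. A *parse* is a derivation by this rule. The set of structures of type $s$ is $FA(G)$, and the set of their yields is $L(G)$. Two grammars with the same set $FA(G)$ are *FA-equivalent*. A primitive type is *useless* if it occurs in no parse of type $s$.

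The following fact, a case of a lemma of Buszkowski and Penn [4], is immediate by induction on parses.

**Lemma 2.1.** *Suppose that a map from primitive types to primitive types sends every entry used in a parse of $f\in FA(G)$ to an entry of $G'$. Then $f\in FA(G')$.*

**Remark 2.2.** Here $s$ is never an argument, as in all the grammars produced by the algorithm of [3]. One may instead treat $s$ as an ordinary primitive type, subject to discreteness. To come back to our setting, rename $s$ to a new type $x$, and give each entry of result $x$ a copy of result $s$. This preserves $FA(G)$ and discreteness.

### 2.3. Identification

An algorithm *identifies* a class of grammars [9] if, for each $G$ in the class and each enumeration of $FA(G)$, its outputs on the initial segments are eventually one fixed grammar, FA-equivalent to $G$. A *sample* is a finite set $S$ of structures, and $n$ always denotes the total size of the input structures.

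Time is measured on a random access machine with words of $O(\log n)$ bits. Letters are integers bounded by $O(n)$, so the alphabet may be part of the input. A table indexed by a bounded number of such integers has constant access time and needs no initialization [1, Exercise 2.12].

## 3. Discrete categorial grammars

We define discreteness relative to a parameter, which is Fernau's distinguishing function [8] transposed to structures.

A *colouring* is a map $\delta$ from structures onto a finite set, such that the colour of a structure which is not a letter depends only on its root slash and on the colours of its two sons. Two colourings matter most:

- $\delta_0$ is constant;
- $\delta_1(t)=t$ if $t$ is a letter, and $\delta_1(t)=\top$ otherwise.

We assume that colours are integers bounded by $O(n)$ and that one step in the evaluation of $\delta$ takes constant time. This holds whenever $\Sigma$ and $\delta$ are fixed. For $\delta_0$ and $\delta_1$, it holds uniformly in $\Sigma$.

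A grammar without useless types is *$\delta$-discrete* if it satisfies the following conditions.

- **(D1)** Two entries with the same frame, the same arguments and primitive results are equal.
- **(D2)** All the structures of a given primitive type $x$ have the same colour, written $\delta(x)$.
- **(D3)** If two entries with the same frame and the same result differ in exactly one argument, then the two types at that place have different colours.

The $\delta_0$-discrete grammars are the *discrete* grammars of [3]. Indeed, (D2) is then empty, while (D1) and (D3) forbid two types of a letter which differ in just one occurrence of a primitive type.

**Lemma 3.1.** *Let $G$ be $\delta$-discrete.*

*(a) A structure $t$ has at most one primitive type, which we write $\tau(t)$.*

*(b) If $c$ is a proper context, $c[t],c[t']\in FA(G)$ and $\delta(t)=\delta(t')$, then $\tau(t)=\tau(t')$.*

*Proof.* Part (a) follows from (D1) alone, by induction on $t$.

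We prove (b) by induction on the size of $c$. Write $c=c'[\varphi(u_1,\dots,\diamond,\dots,u_k)]$. Let $v$ and $v'$ be obtained by filling $\varphi(u_1,\dots,\diamond,\dots,u_k)$ with $t$ and $t'$. They have the same colour. In the parses of $c[t]$ and $c[t']$ they receive the same type: it is $s$ if $c'=\diamond$, and otherwise the induction hypothesis applies. So the entries used at $v$ and $v'$ have the same frame and result. By (a), their arguments agree outside the hole. The remaining arguments $\tau(t)$ and $\tau(t')$ have the same colour, so they are equal by (D3). □

**Lemma 3.2.** *For every colouring $\delta$, each discrete grammar is FA-equivalent to a $\delta$-discrete grammar.*

*Proof.* For each entry $\varphi(x_1,\dots,x_k)\to x$ and all colours $q_1,\dots,q_k$, form the entry
$$\varphi((x_1,q_1),\dots,(x_k,q_k))\to(x,q),$$
where $q$ is the colour of $\varphi(t_1,\dots,t_k)$ when each $t_i$ has colour $q_i$. A result $s$ is left unchanged.

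A structure has type $(x,q)$ exactly when it has type $x$ and colour $q$. This gives FA-equivalence and (D2), and (D1) is inherited. Suppose that two entries differ only in one argument, where they have $(y,q)$ and $(y',q')$. Discreteness gives $y=y'$, so $q\ne q'$. Finally, delete the entries which contain useless types. □

## 4. Context-free languages

We first measure the generative capacity of these classes. Sakakibara [15] showed that reversible context-free grammars are a normal form. For categorial grammars with one type per letter, Vishnikin and Okhotin [17] obtained every context-free language up to a homomorphic encoding. Here the words are not encoded. Instead, a checksum of each rule is written in the way its letters are bracketed.

**Theorem 4.1.** *Let $L\subseteq\Sigma^+$ be context-free. Put $m=\#\Sigma$ and $N=6\lceil\log_2(m+1)\rceil+1$.*

*(a) The set of words of $L$ of length at least $N$ is generated by a discrete grammar.*

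*(b) The language $L$ is generated by a $\delta_1$-discrete grammar.*

*Both grammars use only the slash $/$.*

*Proof.* By Greibach's theorem [10], $L$ has a context-free grammar whose rules have the form $X\to aY_1\cdots Y_r$, with $a$ a letter and $Y_i$ nonterminals. Let $V$ be its set of nonterminals and $Z$ its axiom. Put $j_0=\lceil\log_2(m+1)\rceil$. Choose $j_1>j_0$ with $2^{j_1}\ge m+1+\#V$, and put $M=6j_1+1$.

*Long rules.* Consider a leftmost derivation of exactly $M$ steps from $X$ to $wY_1\cdots Y_r$, so that $w$ consists of $M$ letters. Form all the rules $X\to w\gamma_1\cdots\gamma_r$, where each $\gamma_i$ is either $Y_i$ or a terminal word of length less than $M$ derived from $Y_i$. With these rules, $X$ generates exactly those of its former words which have length at least $M$. One inclusion is clear, and the other follows by induction on the length.

Give each new rule of $Z$ a copy with left side $s$. All these rules are said to have *level* $j_1$. Add the rules $s\to w$, of level $j_0$, for the words $w\in L$ of length at least $N$ and less than $M$. Now $s$ generates the language of (a), and the right side of a rule of level $j$ starts with $6j+1$ letters.

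*Coding.* The primitive types are the nonterminals and symbols $x_b$ and $x_{bc}$, for $b,c\in\Sigma$. We take the *auxiliary entries* $b\to x_b$ and $b(x_c)\to x_{bc}$.

Number $s$, the letters and the nonterminals, in this order, by $0,1,2,\dots$, and call this numbering $\nu$. Consider a rule $z_0\to a\,z_1\cdots z_p$ of level $j$. All the numbers $\nu(z_i)$ are less than $2^j$. The *checksum* of the rule is the pair
$$\Big(\sum_{i\text{ even}}\nu(z_i),\ \sum_{i\text{ odd}}\nu(z_i)\Big)\pmod{2^j},$$
written on $2j$ bits. Cut $z_1\cdots z_{6j}$ into $2j$ blocks of three letters. Replace the $i$-th block $bcd$ by $x_b,x_{cd}$ if the $i$-th bit is $0$, and by $x_{bc},x_d$ otherwise. In the rest of $z_1\cdots z_p$, replace each letter $b$ by $x_b$ and keep the nonterminals. If $y_1,\dots,y_k$ is the sequence obtained, we take the *coded entry* $a(y_1,\dots,y_k)\to z_0$. The resulting categorial grammar generates the language of (a).

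*Discreteness.* Two distinct auxiliary entries with the same frame differ in two places. A coded entry has at least four arguments, so it shares no frame with an auxiliary entry.

Suppose that two coded entries with the same frame differ in exactly one place, which is an argument or the result. An entry of level $j$ contains exactly $2j$ occurrences of types $x_{bc}$, and $2j_1-2j_0\ge2$. So the levels are equal. The checksums are equal too, since changing a bit changes two arguments. Hence the two sequences $z_0,\dots,z_p$ have the same length, and they differ in one position or in two adjacent positions. One of the two sums therefore changes in exactly one term, and so it changes modulo $2^j$. This is a contradiction. Deleting the entries with useless types gives (a).

For (b), before this deletion, add the entry $a(x_{b_1},\dots,x_{b_k})\to s$ for each word $ab_1\cdots b_k\in L$ of length less than $N$. Condition (D1) is unaffected. Condition (D2) holds, with $\delta_1(x_b)=b$ and all other primitive types of colour $\top$. A new entry contains no type $x_{bc}$, so it differs in at least two arguments from any coded entry with the same frame. Two new entries with the same frame differ only at arguments of different colours. So (D3) holds. □

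The order of magnitude of $N$ cannot be reduced.

**Proposition 4.2.** *If $\ell\ge2$ and $2\cdot8^\ell\log_2(m+1)<m$, then some subset of $\Sigma^\ell$ is generated by no discrete grammar.*

*Proof.* Fix a letter $o$ and a relation $R\subseteq\Sigma^2$. Suppose that a discrete grammar $G$ generates $\{abo^{\ell-2}:(a,b)\in R\}$. A *shape* is a structure whose letters are erased. There are at most $8^\ell$ shapes of size $\ell$. For such a shape $\pi$, let $R_\pi$ be the set of pairs $(a,b)$ such that the structure of shape $\pi$ and yield $abo^{\ell-2}$ is in $FA(G)$. Then $R$ is the union of the $R_\pi$.

The argument son of the lowest common ancestor of the first two leaves covers exactly one of them. By symmetry, say that it covers the first. The structure then has the form $c_b[t_a]$. If $(a,b)$, $(a',b)$ and $(a,b')$ are in $R_\pi$, Lemma 3.1 gives $\tau(t_a)=\tau(t_{a'})$, and so $(a',b')\in R_\pi$.

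Thus $R_\pi$ is a union of at most $m$ rectangles with disjoint sets of rows and disjoint sets of columns. It is described by two maps from $\Sigma$ to $\{0,\dots,m\}$. This leaves at most $(m+1)^{2m8^\ell}<2^{m^2}$ possibilities for $R$. □

## 5. Merging types

From now on, the colouring $\delta$ is fixed. We write $r(G)$ for the number of entries of $G$ minus the number of its primitive types.

### 5.1. The least grammar of a sample

Given a sample $S$, label each root with $s$. Label each argument node with a new primitive type, and give this type the colour of the subtree at that node. Reading off one entry at each labeled node gives a grammar $G_0$ with $S\subseteq FA(G_0)$ and $r(G_0)=\#S$.

Consider an equivalence on the primitive types of $G_0$ which relates only types of the same colour. In the quotient grammar, the colour of a primitive result is still the one computed from the frame and the colours of the arguments. Hence the quotient satisfies (D2), and a violation of (D1) involves two types of the same colour. The quotient has no useless type. We call the equivalence *admissible* if the quotient also satisfies (D1) and (D3).

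Start from equality. As long as two entries violate (D1) or (D3), identify the two types in which they differ. Each identification is forced in every admissible equivalence containing the current one. So the process ends with the least admissible equivalence. We call the quotient $merge(S)$ and we put $\overline S=FA(merge(S))$. For $\delta_0$, this is the algorithm of [3].

**Lemma 5.1.** *The grammar $merge(S)$ is $\delta$-discrete, $S\subseteq\overline S$, and $r(merge(S))\le\#S$. If $G$ is $\delta$-discrete and $S\subseteq FA(G)$, then $\overline S\subseteq FA(G)$.*

*Proof.* The first two claims hold by construction. Each identification removes one type and at least one entry, which gives the third.

For the last claim, send the type of each argument node to the primitive type of its subtree in $G$. This map preserves colours and sends entries to entries. Its kernel is therefore admissible, so the map factors through $merge(S)$. Apply Lemma 2.1. □

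### 5.2. Congruence closure

An entry with $k$ arguments can violate (D3) at $k$ places, and each test involves the whole entry. We share the work between these tests by naming prefixes and suffixes.

**Theorem 5.2.** *When the examples are given one at a time, $merge(S)$ can be maintained in total time $O(n\log n)$. It is represented by $G_0$ and a table giving the class of each type.*

*Proof.* We define a set of *items*. It contains the letters, $s$ and the primitive types of $G_0$. For each entry $\varphi(x_1,\dots,x_k)\to x$ of $G_0$, with $\varphi=(\alpha;d_1\dots d_k)$, it contains new items $p_1,\dots,p_k$ and $q_0,\dots,q_{k-1}$. Put $p_0=\alpha$ and $q_k=x$. For $1\le i\le k$ we write the formal equations
$$p_i=P_{d_i}(p_{i-1},x_i),\qquad q_{i-1}=Q_{d_i}(q_i,x_i),\qquad x_i=X_{d_i,\delta(x_i)}(p_{i-1},q_i).$$
If $x\ne s$, we add $x=R(p_k,p_k)$. There are $O(n)$ items and equations.

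Call an equivalence on items *closed* if, for any equations $w=F(u,v)$ and $w'=F(u',v')$ with the same symbol $F$, it relates $w$ to $w'$ whenever it relates $u$ to $u'$ and $v$ to $v'$. Let $\approx$ be the least closed equivalence and $\equiv$ the least admissible one. We claim that they agree on primitive types.

Associate with $p_i$ the word $\alpha d_1x_1\cdots d_ix_i$, and with $q_i$ the word $d_{i+1}x_{i+1}\cdots d_kx_k\,x$. A letter or a type is its own word. Extend $\equiv$ by relating the items whose words are equal modulo $\equiv$. This extension is closed: that is clear for $P$ and $Q$, it is (D3) for $X$, and it is (D1) for $R$. So $\approx$ is contained in $\equiv$ on primitive types.

Conversely, follow the process of Section 5.1, and suppose that the identifications made so far belong to $\approx$. If two entries violate (D3) at place $i$, the equations for $P$ and $Q$ give $p_{i-1}\approx p'_{i-1}$ and $q_i\approx q'_i$. Hence $x_i\approx x'_i$. If they violate (D1), we get $p_k\approx p'_k$ and then $x\approx x'$. The claim follows.

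We maintain $\approx$ by renaming the smaller class, as in [7]. Each class has a name, a list of its items, and a list of their occurrences in right sides of equations. Its *weight* is the total length of these lists. To *post* an equation $w=F(u,v)$, look up the key $(F,\mathrm{name}(u),\mathrm{name}(v))$ in a table. If it is absent, store $w$ there. Otherwise, put $w$ and the stored item in a queue of pairs. Each new equation is posted. When a pair taken from the queue lies in two different classes, give the lighter class the name of the other, join the lists, and post again the equations listed in the lighter class.

A name which disappears never returns, so an outdated key is never consulted and every union is forced. When the queue is empty, the left side of each equation is equivalent to the item stored at its current key. So the equivalence is closed. A list element is handled again only when the weight of its class at least doubles, which happens $O(\log n)$ times. A new example only adds items and equations, so the bound holds for the whole sequence. □

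In the *congruence closure problem*, we are given a directed graph and a set $E$ of pairs of vertices. Each vertex $v$ has an ordered list of successors $v_1,\dots,v_k$, and a label $g_v$ if $k\ge1$. We ask for the least equivalence containing $E$ which relates any two vertices with the same label and componentwise equivalent lists of successors. The best general bound we know is the $O(n\log n)$ of [7].

**Proposition 5.3.** *Congruence closure reduces in linear time to the following problem: given a sample $S$ and its alphabet, compute a discrete grammar FA-equivalent to $merge(S)$, where $\delta=\delta_0$.*

*Proof.* The letters are the labels and two new letters $a_v,b_v$ for each vertex $v$. The sample contains:

- $b_v(a_v)$ for each vertex $v$;
- $b_u(a_v)$ for each $(u,v)\in E$;
- $b_v\big(g_v(a_{v_1},a_{v_1},\dots,a_{v_k},a_{v_k})\big)$ for each vertex $v$ with successors.

By (D1), all occurrences of $a_v$ get the same type $x_v$. By (D3), all arguments of $b_v$ get this type. After these forced steps the entries are
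$$a_v\to x_v,\qquad b_v(x_v)\to s,\qquad g_v(x_{v_1},x_{v_1},\dots,x_{v_k},x_{v_k})\to x_v,$$
with $x_u$ and $x_v$ identified for $(u,v)\in E$. Since the arguments are doubled, every further quotient satisfies (D3). It satisfies (D1) exactly when the equivalence has the congruence property.

So $u$ and $v$ are congruent if and only if $b_u(a_v)\in\overline S$. By Lemma 3.1, in any discrete grammar for $\overline S$ this holds if and only if $a_u$ and $a_v$ have the same primitive type. The partition can thus be read from the lexicon. □

## 6. Discrete grammars are learnable in linear time

To reach linear time, we avoid the cascade of identifications. We make one round of identifications, extract a candidate grammar, and check it.

### 6.1. Characteristic samples

Let $G$ be $\delta$-discrete. A *context for $x$* is a context which has type $s$ when its hole is given the type $x$. For each primitive type $x$, choose a structure $t_x$ of type $x$ and a context $c_x$ for $x$. Put $c_s=\diamond$. For an entry $e=(\varphi(x_1,\dots,x_k)\to x)$, put
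$$u_e=\varphi(t_{x_1},\dots,t_{x_k}),\qquad f_e=c_x[u_e].$$
The structures $c_x[t_x]$ and $f_e$ form a *characteristic sample* of $G$. Each characteristic sample of [3, Section 7.1] contains one of these: take $t_x=FA(root(x))$ and $c_x=FA(leaf_x[\diamond])$.

We single out one choice. Order the structures by size. Order the letters as integers, and order larger structures of equal size lexicographically by their slash, their functor son and their argument son. This defines a well-order $\prec$. Replacing a subtree by a smaller one for $\prec$ makes the whole structure smaller.

Let $t_x$ be the least structure of type $x$. Its arguments are then least in their own types. So $t_x=u_{e_x}$ for some entry $e_x$ of result $x$.

We define the contexts $c_y$ in increasing order of the least size of a context for $y$. Take a smallest context for $y$, and write it $c'[\varphi(v_1,\dots,\diamond,\dots,v_k)]$. Let $e^y=(\varphi(x_1,\dots,x_k)\to x)$ be the entry used at the displayed frame. Then $c'$ is a context for $x$ of strictly smaller size, so $c_x$ is already defined. Put
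$$c_y=c_x[\varphi(t_{x_1},\dots,\diamond,\dots,t_{x_k})].$$
This is again a smallest context for $y$. With these choices, let $C(G)$ be the set of all the $f_e$.

**Lemma 6.1.** *The set $C(G)$ is a characteristic sample and $\#C(G)\le r(G)$. If a parse of $f\in FA(G)$ uses the entry $e$, then $|f_e|\le|f|$. If it uses the primitive type $x$, then $|c_x[t_x]|\le|f|$.*

*Proof.* We have $c_y[t_y]=f_{e_y}=f_{e^y}$. The first equality shows that $C(G)$ is characteristic. The result of $e^y$ has a strictly smaller context than $y$. By iterating the second equality, we see that every element of $C(G)$ is $f_e$ for some entry $e$ which is none of the $e_y$. There are $r(G)$ such entries. The two inequalities follow from the minimal size of the $t_x$ and the $c_x$. □

### 6.2. An inference algorithm

Let $T(S)$ be the set of structures which occur at argument nodes of $S$. Two elements $t,t'$ of $T(S)$ are *linked* if $\delta(t)=\delta(t')$ and $c[t],c[t']\in S$ for some proper context $c$. Let $[t]$ be the least element, for $\prec$, of the connected component of $t$ in the graph of links.

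The grammar $H(S)$ has the structures $[t]$ as primitive types. Its entries are
$$\varphi([t_1],\dots,[t_k])\to[t]\qquad\text{for } t=\varphi(t_1,\dots,t_k)\in T(S),$$
$$\varphi([t_1],\dots,[t_k])\to s\qquad\text{for } \varphi(t_1,\dots,t_k)\in S.$$

We say, recursively, that $t=\varphi(t_1,\dots,t_k)\in T(S)$ is *basic* if $t=[t]$ and all the $t_i$ are basic. The grammar $K(S)$ consists of those entries above for which $t_1,\dots,t_k$ are themselves basic and the result is basic or $s$.

---

**Algorithm 1.** The inference algorithm *learn*

**Input:** a sample $S$. **Output:** a flat grammar $learn(S)$.

1. Compute the connected components of the graph of links.
2. Compute $H(S)$, the basic structures and $K(S)$.
3. If $S\subseteq FA(K(S))$ and $K(S)$ satisfies (D3), output $K(S)$.
4. Otherwise, output $H(S)$.

---

In step 3, the colour of the type $t$ is $\delta(t)$. The types of $K(S)$ are written $1,2,\dots$ in the order $\prec$. Its entries are listed in the order $\prec$ of the structures they come from, first for $T(S)$ and then for $S$.

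**Lemma 6.2.** *For every sample $S$, we have $S\subseteq FA(learn(S))=FA(H(S))\subseteq\overline S$.*

*Proof.* By induction, each $t\in T(S)$ has type $[t]$ in $H(S)$. So $S\subseteq FA(H(S))$.

Let $G$ be any $\delta$-discrete grammar with $S\subseteq FA(G)$. By Lemma 3.1, its map $\tau$ is defined on $T(S)$ and constant on components. So $[t]\mapsto\tau(t)$ sends the entries of $H(S)$ to entries of $G$, and
$$FA(H(S))\subseteq FA(G).\tag{1}$$
Taking $G=merge(S)$ gives the last inclusion of the lemma.

Suppose now that the test of step 3 succeeds. We check that $K(S)$ is $\delta$-discrete. It satisfies (D1), because a primitive result is determined by the frame and the arguments: it is $[\varphi(t_1,\dots,t_k)]$. Links preserve colours, so by induction every structure of type $t$ has colour $\delta(t)$. This is (D2), and (D3) has been tested. Each basic structure $t$ has type $t$, which is its only primitive type by (D1). Since $t$ occurs at an argument node of $S\subseteq FA(K(S))$, this type is not useless.

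Hence (1) applies to $K(S)$. The converse inclusion holds because $K(S)$ is a part of $H(S)$. □

**Lemma 6.3.** *Let $G$ be $\delta$-discrete, with any choice of the $t_x$ and $c_x$, and let $e$ be an entry of result $x$. Assume that $f_e\in S$, and that $c_x[t_x]\in S$ if $x\ne s$. Then replacing each primitive type $y$ by $[t_y]$ in $e$ gives an entry of $H(S)$.*

*Proof.* If $x=s$, then $u_e=f_e$ is in $S$ and gives the required entry. Otherwise, $u_e$ and $t_x$ both have type $x$, and thus the same colour. They occur in $S$ in the same proper context $c_x$. So $[u_e]=[t_x]$, and $u_e\in T(S)$ gives the required entry. □

**Lemma 6.4.** *If $G$ is $\delta$-discrete and $C(G)\subseteq S\subseteq FA(G)$, then $K(S)$ is $G$ with each type $x$ renamed to its least structure $t_x$.*

*Proof.* The $t_x$ belong to $T(S)$, and they are distinct by Lemma 3.1(a). Since $\tau$ is constant on components and $t_x$ is least in its type, $[t_x]=t_x$. As $t_x=u_{e_x}$, induction on the size shows that every $t_x$ is basic.

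If an entry $e$ has a primitive result $x$, then $u_e\in T(S)$ and $[u_e]=t_x$, as in Lemma 6.3. If its result is $s$, then $u_e\in S$. So $K(S)$ contains all the renamed entries of $G$.

Conversely, take a structure $u=\varphi(t_{x_1},\dots,t_{x_k})$. If $u\in S$, then $u$ has type $s$, and Lemma 3.1(a) shows that $\varphi(x_1,\dots,x_k)\to s$ is an entry of $G$. If $u\in T(S)$, then in the same way $\varphi(x_1,\dots,x_k)\to x$ is an entry for $x=\tau(u)$, and so $[u]=t_x$. In particular, if $u$ is basic then $u=t_x$. By induction on the size, every basic structure is one of the $t_x$. It follows that $K(S)$ has no other entries. □

In particular, two FA-equivalent $\delta$-discrete grammars $G$ and $G'$ are equal up to renaming: apply the lemma to $C(G)\cup C(G')$.

**Lemma 6.5.** *Algorithm 1 can be run in deterministic time $O(n)$.*

*Proof.* One traversal gives the size, the depth and the colour of each node. We use the fact that radix sort orders $h$ tuples of bounded length, with components at most $h'$, in time $O(h+h')$.

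*Ranking the subtrees.* We compute for each node the rank of its subtree, for $\prec$, among the distinct subtrees of $S$. We treat the sizes in increasing order, starting with a bucket sort of the leaves. For each size $i$ we keep two lists $F_i$ and $A_i$. Once the nodes of some size are ranked, we scan them by increasing rank. If a scanned node has a father, of size $i$, we append this father to $F_i$ or to $A_i$, according to whether the node is a functor son or an argument son.

When the turn of size $i$ comes, each of the two lists contains the $n_i$ nodes of size $i$. The list $F_i$ is sorted by the rank of the functor son, and $A_i$ by the rank of the argument son. One scan of each list replaces these ranks by integers in $\{1,\dots,n_i\}$, preserving order and equality. A radix sort of the triples (slash, functor, argument) then ranks these nodes in time $O(n_i+1)$. The total is $O(n)$.

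*Numbering the contexts.* For any node $v$, let $c(v)$ be its example with the subtree at $v$ replaced by $\diamond$. For two nodes of depth $d\ge1$, we have $c(v)=c(v')$ if and only if:

- their fathers have the same value of $c$ and the same slash;
- $v$ and $v'$ are on the same side of their fathers;
- their brothers have the same rank.

Sort all nodes other than roots once, by the tuple (depth, slash of the father, side, rank of the brother). Let $m_d$ be the number of nodes of depth $d$. Give all the roots the number $1$. Suppose that the nodes of depth $d-1$ are numbered in $\{1,\dots,m_{d-1}\}$ according to the value of $c$. A stable bucket sort of the nodes of depth $d$ by the number of their father makes those with the same value of $c$ consecutive. So they are numbered in time $O(m_{d-1}+m_d)$. The total is again $O(n)$.

*Building the grammars.* Sort the argument nodes by (depth, context number, colour). Within each group, join the ranks of consecutive nodes by an edge. This graph has $O(n)$ edges and the same components as the graph of links. A graph traversal gives the map $t\mapsto[t]$. A scan by increasing rank finds the basic structures and produces the entries of $H(S)$ and $K(S)$. A structure $\varphi(t_1,\dots,t_k)$ costs $O(k+1)$ in this scan, and the values of $k$ add up to at most the number of argument nodes.

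*The test.* For each entry $(\alpha;d_1\dots d_k)(x_1,\dots,x_k)\to x$ of $K(S)$, insert the word $\alpha\,(d_1,x_1)\cdots(d_k,x_k)$ in a trie and mark its end with $x$. The edges are kept in a table. By (D1), a trie node has at most one primitive mark, and possibly the mark $s$.

Now label the nodes of $S$ with trie nodes, from the leaves up. A leaf gets the trie node of its letter. At an inner node with slash $d$, read the primitive mark $y$ on the label of the argument son, and follow the edge $(d,y)$ from the label of the functor son. We have $S\subseteq FA(K(S))$ exactly when no step fails and the label of every root has the mark $s$. This takes constant time per node.

For (D3), insert the words $x\,(d_k,x_k)\cdots(d_1,x_1)$ in a second trie. For each entry and each place $i$, form the tuple $(p,d_i,\delta(x_i),q)$, where $p$ and $q$ are the nodes reached in the two tries just before reading place $i$. Condition (D3) fails exactly when two equal tuples come with different types $x_i$. One more radix sort decides this. □

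All the space used is $O(n)$, except for the uninitialized tables of trie edges. Their range of addresses is quadratic in the size of $K(S)$, and only $O(n)$ of their cells are touched. Replacing them by hash tables gives linear space and linear expected time.

**Theorem 6.6.** *For every colouring $\delta$, the algorithm learn identifies the class of $\delta$-discrete grammars from FA-structures, and runs in deterministic worst-case time $O(n)$. More precisely, let $G$ be $\delta$-discrete and let $S\subseteq FA(G)$ be a sample.*

1. *We have $S\subseteq FA(learn(S))\subseteq FA(G)$.*
2. *If $S$ contains any characteristic sample of $G$, then $FA(learn(S))=FA(G)$.*
3. *If $S$ contains $C(G)$, then $learn(S)$ is a renaming of $G$ which does not depend on $S$.*

*In particular, discrete grammars are identifiable in linear time. So are $\delta_1$-discrete grammars, which include them up to FA-equivalence and generate all context-free languages without the empty word. In these two cases, the constant in $O(n)$ is absolute.*

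*Proof.* The time bound is Lemma 6.5. Item 1 follows from Lemmas 6.2 and 5.1. For item 2, Lemmas 6.3 and 2.1 give $FA(G)\subseteq FA(H(S))=FA(learn(S))$, and item 1 gives the converse.

Under the hypothesis of item 3, Lemma 6.4 shows that $K(S)$ is a renaming of $G$, so it passes the test. The way it is written depends only on the structures $t_x$ and $u_e$, and not on $S$. Every enumeration of $FA(G)$ eventually includes $C(G)$, so the algorithm identifies the class. The claims on $\delta_1$ are Lemma 3.2 and Theorem 4.1. □

**Remark 6.7.** Linear time is optimal for a learner whose hypotheses generate the examples. Take the discrete grammar $a\mapsto s/x,\ x/x$ and $b\mapsto x$. Changing any one letter of an example takes it out of $FA(G)$. So, on a sample where its answer is correct, such a learner must inspect every letter.

The intermediate hypotheses $H(S)$ need not be $\delta$-discrete. If this is required, replace $H(S)$ in step 4 by its quotient in which all types of the same colour are identified. This quotient is $\delta$-discrete and generates $S$. Linear time and item 3 are preserved, but the hypotheses may overgeneralize until $C(G)$ is seen. Finally, suppose that a learner always outputs a discrete grammar generating $S$ and never overgeneralizes. By Lemma 5.1 it must generate exactly $\overline S$, so Proposition 5.3 applies to it.

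### 6.3. The amount of data

The gain in time does not require larger characteristic samples. The first step of the next proof is the usual argument on characteristic sets, see de la Higuera [6].

**Proposition 6.8.** *Let $I$ be any inference algorithm. Suppose that each $\delta$-discrete grammar $G$ has a sample $D(G)\subseteq FA(G)$ such that $FA(I(S))=FA(G)$ whenever $D(G)\subseteq S\subseteq FA(G)$. Then, for every such $G$ and every $h\ge0$,*
$$\#\{f\in C(G):|f|>h\}\ \le\ \#\{f\in D(G):|f|>h\}.$$
*So $C(G)$ minimizes at once the number of examples, their total size and their maximal size.*

*Proof.* Write $C=C(G)$, $D=D(G)$ and $G'=merge(D)$. We have $D\cup D(G')\subseteq FA(G')\subseteq FA(G)$. On the sample $D\cup D(G')$, the algorithm $I$ must be correct for both grammars. Hence $\overline D=FA(G)$.

Let $C_h$ be the set of elements of $C$ of size at most $h$. By Lemmas 6.1, 6.3 and 2.1, every $f\in FA(G)$ of size at most $h$ is in $FA(H(C_h))$, and therefore in $\overline{C_h}$.

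Put $S=C_h\cup\{f\in D:|f|>h\}$. Then $D\subseteq\overline S\subseteq FA(G)$, so Lemma 5.1 gives $\overline S=FA(G)$. By the consequence of Lemma 6.4 noted above, $merge(S)$ is a renaming of $G$. Lemmas 6.1 and 5.1 now give
$$\#C\le r(G)\le\#S=\#C_h+\#\{f\in D:|f|>h\}.$$
This is the stated inequality. Summing it over $h$ compares the total sizes. □

### 6.4. Examples

**Example 6.9.** We take the example of Kanazawa [11] which is also treated in [3]. The sample consists of the following four structures. The slash is $/$ in the phrases (*a man*) and (*a fish*), and $\backslash$ everywhere else.

- (*a man*) *swims*
- (*a fish*) *swims*
- (*a man*) (*swims fast*)
- (*a man*) ((*swims fast*) *fast*)

With $\delta_0$, the components are {*man*, *fish*}, {*a man*, *a fish*} and {*swims*, *swims fast*}. If *man* precedes *fish*, the basic structures are $y$ = *man*, $x$ = *a man* and $z$ = *swims*. The grammar $K(S)$ is
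$$a\mapsto x/y,\qquad man\mapsto y,\qquad fish\mapsto y,$$
$$swims\mapsto z,\ x\backslash s,\qquad fast\mapsto z\backslash z,\ z\backslash(x\backslash s).$$
It passes the test. It has seven entries and three primitive types, and the sample has $7-3=4$ elements.

**Example 6.10.** The algorithms *learn* and *merge* can differ before a characteristic sample is seen. Take $\delta_0$ and
$$S=\{p(a),\ p(b),\ q(g(a)),\ q(h),\ q'(g(b))\}.$$
Both algorithms give one type to $a$ and $b$, and one type to $g(a)$ and $h$. Only *merge* goes on to identify the types of $g(a)$ and $g(b)$, and so only *merge* generates $q'(h)$. Cascades of this kind are what encodes congruence closure in Proposition 5.3. Lemma 6.3 shows that they are not needed on a characteristic sample.
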